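# Second order Hamilton–Jacobi equations for controlled gradient flows with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conforti, Kraaij and Tonon study first order Hamilton–Jacobi equations whose drift is a gradient flow in the sense of the evolution variational inequality (EVI). We treat the fully nonlinear, degenerate second order equations that arise when the flow is also driven by a controlled noise, possibly with infinitely many modes. The state space is any complete geodesic space carrying an EVI flow. The noise is a family of Lipschitz maps along which the squared distance and, in a dense set of directions, the energy obey one-sided second order bounds. For bounded uniformly continuous data, and nonlinearities satisfying a Lipschitz, a structure and a uniform tail condition, we prove comparison, existence, and convergence of monotone splitting schemes. For separable spaces, one controller and no quadratic gradient term, we also construct the stochastic gradient flow and identify the solution with its value function. The results apply on Wasserstein space to porous medium equations with transport noise whose coefficients depend on the law and the controls and range in a compact set of Lipschitz fields.

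## 1 Introduction

This paper extends the Hamilton–Jacobi theory of controlled gradient flows [CKT21, CKT23] to flows driven by noise. Let $(E,d)$ be a metric space with an energy $\mathcal E$. We describe the noise by maps $\Phi_\xi:E\to E$ indexed by a Hilbert space $\Xi$, so that $\Phi_\xi x$ is the state reached from $x$ after an increment $\xi$. Write $D_\Phi f(x)$ and $D^2_\Phi f(x)$ for the first two derivatives of $\xi\mapsto f(\Phi_\xi x)$ at $0$. For $\lambda>0$ and $\theta\ge0$, the equation is formally
$$f-\lambda Hf=h,\qquad Hf=-\langle\operatorname{grad}f,\operatorname{grad}\mathcal E\rangle+\tfrac\theta2\|\operatorname{grad}f\|^2+F(x,D_\Phi f,D^2_\Phi f).\tag{1.1}$$
The equation of [CKT21, CKT23] is the case $\theta=1$, $F=0$.

The model example is $E=\mathcal P_2(\mathbb R^N)$, with $\Phi_\xi\mu=(\mathrm{id}+\xi)_\#\mu$ for small vector fields $\xi$. Then $D^2_\Phi$ is the common noise operator of mean field control, and (1.1) includes the Bellman equation of
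$$d\mu=\Big[\Delta\mu^m+\nabla\!\cdot\big(\mu(\nabla V-b)\big)+\tfrac12\sum_k\nabla^2\!:(\mu\,\sigma_k\otimes\sigma_k)\Big]dt-\sum_k\nabla\!\cdot(\mu\sigma_k)\,dW^k,\tag{1.2}$$
where the fields $b,\sigma_k$ depend on $\mu$ and on a control.

The drift in (1.1) can be tested only against squared distances, through EVI. The second order term needs test functions with prescribed Hessians. Squared distances are not twice differentiable, and $E$ has neither compactness nor a linear structure in which to apply the Crandall–Ishii lemma.

**Hamilton–Jacobi equations in infinite dimensions.** In Hilbert spaces, first order equations with a nonlinear monotone drift were solved in [Ta92, CL94]. Second order equations go back to Lions [Li89], and unbounded terms are treated in [Is93, Sw94, TZ26]. Kocan and Święch [KS95] handle equations in which the unbounded drift and the noise act on different factors of a product. The metric theories [AF14, GS15, CKT21, CKT23] are of first order.

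On Wasserstein space, comparison with common noise is proved in [BEZ23, CTQ23, DJS23] and, for state- and law-dependent common noise, in [BEHZ26]. As far as we know, none of these covers a nonlinear diffusion such as $\Delta\mu^m$. Nonlinear diffusions are covered in [CKTT24], but without noise. We know of no earlier comparison principle that combines second order terms with an EVI drift on a general metric space.

**Contribution and perspectives.** We assume that $E$ is complete and geodesic and carries an EVI flow. We also assume that $\Phi$ and $F$ satisfy the structural Assumptions 3.2 and 3.3, and that $h$ is bounded and uniformly continuous. We prove the following.

- Equation (1.1) satisfies the comparison principle among bounded functions (Theorem 3.8). The nonlinearity may be degenerate and nonconvex.
- A solution exists, and the splitting scheme built on any monotone consistent noise step converges to it (Theorem 3.9). In particular, the values of discrete stochastic games converge.
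- For separable $E$, one controller and $\theta=0$, the stochastic gradient flow exists and the solution is its value function (Theorem 3.10).

Corollary 3.11 applies these results to (1.2) with $m\ge1$.

Our solutions are defined through optimizing sequences, as in [FK06, CKT23], but with different test functions. We do not compare the two notions. For $\theta>0$, or for two players, we represent the solution only as a limit of discrete time values.

Several ingredients are borrowed:

- encoding a common noise in a finite dimensional variable, from [BEZ23, DJS23];
- reduction to finitely many directions under a tail condition, from [Li89, Sw94];
- penalization by the energy, from [FK06];
- the passage from comparison to convergence, from [BS91], and the scheme for general $F$, from [KS10];
- the telescoping of energies in Section 7, from the EVI error estimates of [AGS08, Ch. 4].

**Organization.** Section 2 explains the method and Section 3 states the results. Section 4 collects preparations, and Sections 5–7 prove the three theorems. The appendices treat noise steps and examples.

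## 2 An informal account of the method

### 2.1 Test functions: infima along the noise

For $f=\frac a2d^2(\cdot,\rho)$, EVI bounds the first two terms of $Hf(x)$ from above by
$$G_\theta(x,\rho):=a\Big[\mathcal E(\rho)-\mathcal E(x)-\tfrac\kappa2d^2(x,\rho)\Big]+\tfrac\theta2a^2d^2(x,\rho),\tag{2.1}$$
as in [CKT23, §2.1]. But $D_\Phi^2f$ is of order $a$, which is too large for a doubling argument.

The idea of [CKT23] is to combine many squared distances so as to reach Tataru's distance, which is an infimum along the gradient flow. We take an infimum along the noise:
$$f(x)=\min_\zeta\Big\{\tfrac a2d^2(x,\Phi_\zeta\rho)+\phi(\zeta)\Big\}.$$
Each term still obeys (2.1). When the noise moves $x$, the centre $\Phi_\zeta\rho$ can follow it. Hence $D^2_\Phi f$ is essentially bounded by $D^2\phi$, which we are free to choose.

### 2.2 Comparison through a common centre

We compare a subsolution at $x$ and a supersolution at $y$ through a third point $c$, and we penalize the energy of $c$ only. Three variations of $c$ then control the three terms of $H$. Moving $c$ along the noise controls $F$, moving it along the gradient flow controls the drift, and moving it to a midpoint of $x$ and $y$ controls the quadratic term. No maximum on $E$ needs to be attained, so the argument also applies to sequences of approximate solutions.

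**Notation.** $\mathcal S$ is the space of bounded symmetric operators on $\Xi$, and $BUC(E)$ is the space of bounded uniformly continuous functions. A modulus is a continuous nondecreasing function vanishing at $0$.

## 3 EVI-gradient flows with noise and main results

### 3.1 Set-up

**Assumption 3.1 (Gradient flow).** The space $(E,d)$ is complete and geodesic. The energy $\mathcal E:E\to(-\infty,\infty]$ is lower semicontinuous with dense domain $\mathcal D(\mathcal E)$. There are $\kappa\le0$ and a semigroup $(S_t)$ on $E$ with continuous trajectories such that, for $t>0$ and $\rho\in\mathcal D(\mathcal E)$, we have $S_tx\in\mathcal D(\mathcal E)$ and
$$\tfrac12\tfrac{d^+}{dt}d^2(S_tx,\rho)\le\mathcal E(\rho)-\mathcal E(S_tx)-\tfrac\kappa2d^2(S_tx,\rho).$$

Taking $\kappa\le0$ loses no generality. We use the following consequences of EVI [MS20, §3], [DS08]. The energy is nonincreasing along the flow, is $\kappa$-convex along geodesics, and has a quadratic lower bound. The map $S_t$ is $e^{-\kappa t}$-Lipschitz. With $\hat t=\int_0^te^{-\kappa s}ds$,
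$$\tfrac12d^2(S_tx,\rho)+\hat t\,\mathcal E(S_tx)\le\tfrac12(1-\kappa\hat t)\,d^2(x,\rho)+\hat t\,\mathcal E(\rho).\tag{3.1}$$
Fix $o\in\mathcal D(\mathcal E)$ and $C_0$ such that
$$\mathcal L:=\mathcal E+C_0\big(1+d^2(\cdot,o)\big)\ \ge\ 1+|\mathcal E|+d^2(\cdot,o).$$

Let $\Xi$ be a separable Hilbert space. Let $\Xi_1\subset\Xi_2\subset\dots$ be finite dimensional subspaces with dense union, and let $P_j$ be the orthogonal projection onto $\Xi_j$.

**Assumption 3.2 (Noise).** We have $\Phi_0=\mathrm{id}$, and there are constants $K\geq1$ and $K_j$ with the following properties.

(N1) $d(\Phi_\xi x,\Phi_\eta y)\le K(d(x,y)+|\xi-\eta|)$.

(N2) For all $x,y\in E$ and $\zeta\in\Xi$ there are $p,q\in\Xi$ with $|p+q|\le K(d^2(x,y)+|\zeta|)$ such that, for all $\xi,\eta\in\Xi$,
$$\begin{aligned}\tfrac12d^2(\Phi_\xi x,\Phi_{\zeta+\eta}y)\le{}&\tfrac12d^2(x,\Phi_\zeta y)+\langle p,\xi\rangle+\langle q,\eta\rangle+\tfrac K2|\xi-\eta|^2\\&+\tfrac K2\big(d^2(x,y)+|\zeta|+|\xi|+|\eta|\big)\big(|\xi|^2+|\eta|^2\big).\end{aligned}$$

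(N3) For all $j$ and $x\in\mathcal D(\mathcal E)$ there is $e\in\Xi_j$ with $|e|\le K_j\mathcal L(x)$ such that
$$\mathcal E(\Phi_\zeta x)\le\mathcal E(x)+\langle e,\zeta\rangle+K_j\mathcal L(x)|\zeta|^2\qquad(\zeta\in\Xi_j).$$

Condition (N2) is the metric form of the expansion of $\frac12|x+\xi(x)-y-\eta(y)|^2$ for bounded Lipschitz fields. The constants $K_j$ may diverge, so the noise need not preserve $\mathcal D(\mathcal E)$.

**Assumption 3.3 (Nonlinearity).** The function $F:E\times\Xi\times\mathcal S\to\mathbb R$ has the following properties.

(F1) $F(\cdot,0,0)$ is bounded, and $F(x,p,A)$ is nondecreasing in $A$ and $K$-Lipschitz in each of $p$ and $A$.

(F2) There is a modulus $\omega$ such that
$$F(x,p,A)-F(y,p,A')\le\omega\big(\nu d^2(x,y)+(1+|p|)d(x,y)\big)$$
whenever $\|A\|,\|A'\|\le\nu$ and $\langle A\xi,\xi\rangle-\langle A'\eta,\eta\rangle\le\nu|\xi-\eta|^2$ for all $\xi,\eta$.

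(F3) For every $R$, as $j\to\infty$,
$$t_j(R):=\sup_{x\in E,\ |p|,\|A\|\le R}|F(x,p,A)-F(x,P_jp,P_jAP_j)|\to0.$$

**Example 3.4.** Let $(\ell,b,\sigma)$ be a function of $x$ and of two controls $\alpha,\beta$. Suppose it is Lipschitz in $x$, uniformly in the controls, and has relatively compact range in $\mathbb R\times\Xi\times\ell^2(\Xi)$. Then
$$F(x,p,A)=\inf_\beta\sup_\alpha\Big\{\ell+\langle b,p\rangle+\tfrac12\sum_k\langle A\sigma_k,\sigma_k\rangle\Big\}$$
satisfies Assumption 3.3. For (F2), insert $\xi=\sigma_k(x,\alpha,\beta)$ and $\eta=\sigma_k(y,\alpha,\beta)$. For (F3), note that $P_j\to I$ uniformly on compact sets.

### 3.2 Upper and lower Hamiltonians

**Definition 3.5.** A *test function of weight* $a>0$ is
$$f(x)=\min_{(\rho,s)\in\Gamma}\Big\{\tfrac a2d^2(x,\rho)+s\Big\},$$
where $\Gamma\subset E\times\mathbb R$ is nonempty and compact, and the *size* $\sup_\Gamma(\mathcal L(\rho)+|s|)$ is finite. The pair $(a,\Gamma)$ is part of the data of $f$.

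For $r\in(0,1)$, let $J_rf(x)$ be the set of $(p,A)$ with $|p|,\|A\|\le1/r$ and
$$f(\Phi_\xi x)\le f(x)+\langle p,\xi\rangle+\tfrac12\langle A\xi,\xi\rangle\qquad(|\xi|\le r).$$
For $x\in\mathcal D(\mathcal E)$ define, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$,
$$\begin{aligned}g_r^\dagger(x)&=\sup_\Gamma G_\theta(x,\rho)+\inf_{J_rf(x)}F(x,p,A),\\ g_r^\ddagger(x)&=-\sup_\Gamma G_{-\theta}(x,\rho)+\sup_{J_rf(x)}F(x,-p,-A).\end{aligned}$$

Formally, $Hf\le g_r^\dagger$ and $H(-f)\ge g_r^\ddagger$.

**Definition 3.6.** A bounded $u:E\to\mathbb R$ is a *viscosity subsolution* of (1.1) if, for every test function $f$ and every $r\in(0,1)$, there are $x_n\in\mathcal D(\mathcal E)$ with
$$\sup_E(u-f)-(u-f)(x_n)\to0,\qquad\limsup_n\,(u-\lambda g_r^\dagger-h)(x_n)\le0.\tag{3.2}$$
A bounded $v$ is a *viscosity supersolution* if, for all such $f$ and $r$, there are $y_n\in\mathcal D(\mathcal E)$ with
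$$(v+f)(y_n)\to\inf_E(v+f),\qquad\liminf_n\,(v-\lambda g_r^\ddagger-h)(y_n)\ge0.$$
A *viscosity solution* is both.

Thus $v$ is a supersolution exactly when $-v$ is a subsolution for the data $-\theta$, $-F(x,-p,-A)$, $-h$.

**Definition 3.7.** A *noise step* is a family $(T_\tau)$ of maps on bounded functions that preserve order, commute with adding constants, and are consistent in the following sense. For each $r\in(0,1)$ and either choice of sign, if
$$\pm w(\Phi_\xi x)\le\pm\big(s+\langle p,\xi\rangle+\tfrac12\langle A\xi,\xi\rangle\big)\qquad(|\xi|\le r),\tag{3.3}$$
then
$$\pm T_\tau w(x)\le\pm\big(s+\tau F(x,p,A)\big)+o(\tau).$$
The error is uniform over $x\in E$ and $\|w\|_\infty,|s|,|p|,\|A\|\le1/r$.

Put $Q_\tau w(x)=\sup_y\{w(y)-d^2(x,y)/(2\theta\tau)\}$, with $Q_\tau w=w$ if $\theta=0$. For small $\tau$, the contraction principle gives a unique bounded solution of
$$u_\tau=\tfrac\tau\lambda h+\big(1-\tfrac\tau\lambda\big)\,T_\tau Q_\tau(u_\tau\circ S_\tau).\tag{3.4}$$

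By Lemma A.1, a noise step always exists. In Example 3.4 one may take
$$T_\tau w(x)=\inf_\beta\sup_\alpha\big\{\tau\ell+\mathbb E\,w(\Phi_\xi x)\big\},\qquad\xi=\tau b+\sqrt\tau\sum_k\epsilon_k\sigma_k.\tag{3.5}$$
Here the $\epsilon_k$ are i.i.d. and centred, with variance one and finite fourth moment. For nonmeasurable $w$, $\mathbb E$ is the outer expectation. Then (3.4) is the dynamic programming equation of a game. In each round the noise acts, the maximizer relocates the state at quadratic cost, and the gradient flow runs for time $\tau$.

### 3.3 Main results

**Theorem 3.8 (Comparison).** Let Assumptions 3.1–3.3 hold, and let $h^\dagger,h^\ddagger\in BUC(E)$. If $u$ is a subsolution with datum $h^\dagger$ and $v$ is a supersolution with datum $h^\ddagger$, then
$$\sup_E(u-v)\le\sup_E(h^\dagger-h^\ddagger).$$

**Theorem 3.9 (Existence and approximation).** Let Assumptions 3.1–3.3 hold, and let $h\in BUC(E)$. Then (1.1) has a unique viscosity solution $u$, and $u\in BUC(E)$. For every noise step, $u_\tau\to u$ pointwise on $E$ and uniformly on sublevel sets of $\mathcal L$.

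For the next result, take Example 3.4 with one control $\alpha$ in a Polish space and continuous coefficients. Let $(W^k)$ be independent Brownian motions on their canonical space. For a progressive control, set $X_0^\tau=x$ and
$$X^\tau_{(i+1)\tau}=S_\tau\Phi_{\xi_i}X^\tau_{i\tau},\qquad\xi_i=\int_{i\tau}^{(i+1)\tau}\Big[b(X^\tau_{i\tau},\alpha_t)\,dt+\sum_k\sigma_k(X^\tau_{i\tau},\alpha_t)\,dW^k_t\Big].\tag{3.6}$$
Keep $X^\tau$ constant between grid times.

**Theorem 3.10 (Stochastic gradient flow).** In this setting, let Assumptions 3.1 and 3.2 hold and let $E$ be separable. For every $x\in E$ and every control there is a process $X$ with $\mathbb E\,d^2(X_t^\tau,X_t)\to0$ as $\tau=2^{-n}\to0$. The convergence is uniform in the control and locally uniform in $t$. If $\theta=0$ and $h\in BUC(E)$, the viscosity solution is
$$u(x)=\sup_\alpha\mathbb E\int_0^\infty e^{-t/\lambda}\big[\lambda^{-1}h(X_t)+\ell(X_t,\alpha_t)\big]dt.$$

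**Corollary 3.11.** Let $E=(\mathcal P_2(\mathbb R^N),W_2)$ and $m\ge1$, and let $V\in C^2$ have bounded Hessian. For $\mu=\rho\,dx$ put
$$\mathcal E(\mu)=\frac1{m-1}\int\rho^m+\int V\,d\mu,$$
with first term $\int\rho\log\rho$ if $m=1$. Put $\mathcal E=\infty$ on all other measures. Let $\Xi$ embed continuously in $W^{1,\infty}(\mathbb R^N;\mathbb R^N)$.

Then Assumptions 3.1 and 3.2 hold for a noise with $\Phi_\zeta\mu=(\mathrm{id}+\zeta)_\#\mu$ for small $\zeta$. Hence Theorems 3.8–3.10 apply, under their hypotheses on $F$ and the data. If $\mathcal E(x)<\infty$, the process $X$ solves (1.2) in the sense of distributions.

## 4 Preparations for the proofs

### 4.1 Estimates along the flow and the noise

**Lemma 4.1.**

(a) In (N2), $|p|,|q|\le Kd(x,\Phi_\zeta y)$.

(b) For $x$ in a bounded set and $f$ of fixed weight and bounded size, there is a common $r_0$ with $J_{r_0}f(x)\ne\emptyset$.

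(c) Let $x\in\mathcal D(\mathcal E)$. There is $e\in\Xi_j$ with $|e|\le C_j\mathcal L(x)$ and
$$\mathcal L(\Phi_\zeta x)\le\mathcal L(x)+\langle e,\zeta\rangle+C_j\mathcal L(x)|\zeta|^2\qquad(\zeta\in\Xi_j).\tag{4.1}$$
If $4C_0\hat t\le1$, then
$$\mathcal L(S_tx)\le(1+C\hat t)\mathcal L(x)-\tfrac12\big[\mathcal E(x)-\mathcal E(S_tx)\big].\tag{4.2}$$

*Proof.* Put $D=d(x,\Phi_\zeta y)$. By (N1), the left side of (N2) is at least $\frac12D^2-KD(|\xi|+|\eta|)$. Letting $\xi,\eta\to0$ gives (a).

Now use (N2) with $\zeta=\eta=0$ when $|\xi|\le1$, and (N1) when $|\xi|>1$. This gives
$$\tfrac12d^2(\Phi_\xi x,y)\le\tfrac12d^2(x,y)+\langle p,\xi\rangle+C(1+d^2(x,y))|\xi|^2.$$
Taking for $y$ a centre that attains $f(x)$ proves (b). Taking $y=o$ and adding (N3) proves (4.1).

Finally, put $\Delta=\mathcal E(x)-\mathcal E(S_tx)\ge0$. By (3.1) with $\rho=o$,
$$\mathcal L(S_tx)-\mathcal L(x)\le-\Delta+2C_0\hat t\,\big[\Delta+\mathcal E(o)-\mathcal E(x)-\tfrac\kappa2d^2(x,o)\big],$$
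which implies (4.2). ∎

### 4.2 A finite dimensional lemma

**Lemma 4.2.** Let $0<\gamma\le1$ and $\nu\ge2$. Let $U_1,U_2$ be continuous on a Euclidean unit ball, with $D^2U_i\ge1-\nu/2$ in the sense of distributions. Suppose that, for some $|e|\le\gamma$,
$$(U_1+U_2)(\zeta)\le(U_1+U_2)(0)+\langle e,\zeta\rangle+\tfrac\gamma2|\zeta|^2.$$
Then there are points $\zeta_0$ arbitrarily near $0$ at which both functions are twice differentiable and $|DU_1+DU_2|\le2\gamma$. At each of them there are symmetric matrices with $\|A_i\|\le\nu$ and $\|L_i\|\le2$ such that
$$\langle A_1\xi,\xi\rangle+\langle A_2\eta,\eta\rangle\le\nu|\xi-\eta|^2,\tag{4.3}$$
$$\big\langle(D^2U_i(\zeta_0)+\gamma)L_i\xi,L_i\xi\big\rangle+\nu|\xi-L_i\xi|^2\le\langle(A_i+8\gamma)\xi,\xi\rangle.\tag{4.4}$$

*Proof.* The semiconvex function $U_1+U_2-\langle e,\zeta\rangle-\frac{3\gamma}4|\zeta|^2$ has a strict maximum at $0$. By Jensen's lemma [CIL92, Lemma A.3], the local maxima of its arbitrarily small linear perturbations have positive measure in every neighbourhood of $0$. By Alexandrov's theorem [CIL92, Theorem A.2], both $U_i$ are twice differentiable at almost every such point.

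At such a point $\zeta_0$ near $0$ the gradient bound holds, and $Z_i=D^2U_i(\zeta_0)-\gamma$ satisfy $Z_1+Z_2\le0$ and $Z_i\ge-\nu/2$. Hence $\|Z_i\|\le\nu/2$. Put $L_i=\nu(\nu+Z_i)^{-1}$ and $A_i=Z_iL_i$. The norm bounds follow, and
$$\langle A_i\xi,\xi\rangle=\min_\zeta\big\{\langle Z_i\zeta,\zeta\rangle+\nu|\xi-\zeta|^2\big\},$$
with minimizer $L_i\xi$. This gives (4.4). Choosing $\zeta=(\xi+\eta)/2$ in both minima gives (4.3). ∎

### 4.3 Asymptotic sub- and supersolutions

A uniformly bounded sequence $(u_n)$ is an *asymptotic subsolution* if the following holds. For every $r$ and every sequence of test functions $f_n$ of fixed weight and bounded size, there are $x_n\in\mathcal D(\mathcal E)$ satisfying (3.2) with $u_n,f_n,g^\dagger_{n,r}$ in place of $u,f,g_r^\dagger$. Asymptotic supersolutions are defined symmetrically.

Both notions pass to subsequences. A subsolution, viewed as a constant sequence, is an asymptotic subsolution.

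**Proposition 4.3.** Let Assumptions 3.1–3.3 hold. Let $(u_n)$ and $(v_n)$ be an asymptotic subsolution and supersolution with data $h^\dagger,h^\ddagger\in BUC(E)$. Put $\Theta=\sup(h^\dagger-h^\ddagger)$.

(a) If $\mathcal L(c_n)$ is bounded, then $\limsup_n(u_n-v_n)(c_n)\le\Theta$.

(b) There is a modulus $\omega_*$ such that $\limsup_n(u_n(x)-v_n(y))\le\Theta+\omega_*(d(x,y))$ for all $x,y\in E$.

Applied to constant sequences, (b) gives Theorem 3.8 and the uniform continuity of solutions.

## 5 Proof of Proposition 4.3 and Theorem 3.8

Define
$$w_n^a(c)=\sup_{x,y}\Big\{u_n(x)-v_n(y)-\tfrac a2d^2(x,c)-\tfrac a2d^2(y,c)\Big\},\qquad M(a)=\sup_R\,\limsup_n\,\sup_{\mathcal L\le R}w_n^a.$$
The function $M$ is bounded and nonincreasing. It suffices to prove
$$\lim_{a\to\infty}M(a)\le\Theta.\tag{5.1}$$
Indeed, (a) then follows from $u_n-v_n\le w_n^a$. For (b), let $c\to x$ within $\mathcal D(\mathcal E)$ to get $\limsup_n(u_n(x)-v_n(y))\le M(a)+\frac a2d^2(x,y)$, and minimize over $a$.

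Fix $a\ge1$, then $j$, then a small $\varepsilon>0$, and write $w_n=w_n^a$. Constants $C$ depend only on the data and on the uniform bound for $u_n,v_n$. Constants in $O(\cdot)$ may also depend on $a,j,\varepsilon$. The symbol $o(1)$ refers to $n\to\infty$. We pass to subsequences freely, but $M$ always refers to the original sequence.

**Step 1: The centre.** Put
$$\gamma_\varepsilon=M(a)-\limsup_n\sup_E(w_n-\varepsilon\mathcal L).$$
Along a subsequence realizing this upper limit, choose $c_n$ with
$$(w_n-\varepsilon\mathcal L)(c_n)\ge\sup_E(w_n-\varepsilon\mathcal L)-o(1).\tag{5.2}$$
The $w_n$ are uniformly bounded, so $\mathcal L(c_n)$ is bounded and $\limsup w_n(c_n)\le M(a)$. Therefore
$$\limsup_n\varepsilon\mathcal L(c_n)\le\gamma_\varepsilon,\qquad\liminf_nw_n(c_n)\ge M(a)-\gamma_\varepsilon.\tag{5.3}$$
In particular $\gamma_\varepsilon>0$. By the definition of $M(a)$, $\gamma_\varepsilon\to0$ as $\varepsilon\to0$. Put $\gamma=2C_j\gamma_\varepsilon$, with $C_j\ge1$ from (4.1), and take $\varepsilon$ so small that $\gamma\le1$.

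**Step 2: Moving the centre along the noise.** On the closed unit ball of $\Xi_j$ define
$$U_{1,n}(\zeta)=\sup_x\big\{u_n(x)-\tfrac a2d^2(x,\Phi_\zeta c_n)\big\},\qquad U_{2,n}(\zeta)=\sup_y\big\{-v_n(y)-\tfrac a2d^2(y,\Phi_\zeta c_n)\big\}.$$
Both suprema may be restricted to points within distance $C$ of $c_n$. By (N1), these functions are $Ca$-Lipschitz. By (N2) with $\xi=0$, they satisfy $D^2U_{i,n}\ge1-\nu/2$ for some $\nu=Ca\ge2Ka$. Along a subsequence, $U_{i,n}\to U_i$ uniformly.

Since $(U_{1,n}+U_{2,n})(\zeta)=w_n(\Phi_\zeta c_n)$, inequalities (5.2), (4.1) and (5.3) show that $U_1,U_2$ satisfy the hypotheses of Lemma 4.2. Given $\varrho\in(0,1/(2a))$, take $\zeta_0,A_i,L_i$ from that lemma with $|\zeta_0|<\varrho$. Extend $A_i$ and $L_i$ by zero on $\Xi_j^\perp$.

**Step 3: Testing the equation.** Let
$$\phi(\zeta_0+\eta)=\langle DU_1(\zeta_0),\eta\rangle+\tfrac12\big\langle(D^2U_1(\zeta_0)+\gamma)\eta,\eta\big\rangle.$$
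On a closed ball $B\subset\Xi_j$ about $\zeta_0$, of some radius $\varrho'\le\varrho$, the function $U_1-\phi$ has its only maximum at $\zeta_0$. By (N1) and (4.1), the functions
$$f_n(x)=\min_{\zeta\in B}\big\{\tfrac a2d^2(x,\Phi_\zeta c_n)+\phi(\zeta)\big\}$$
are test functions of bounded size.

Fix a small $r\le\varrho'/4$, independent of $n$, and let $x_n$ be given by the subsolution property. Let $\zeta_n$ attain the minimum in $f_n(x_n)$. Then
$$(u_n-f_n)(x_n)\le(U_{1,n}-\phi)(\zeta_n)\le\max_B(U_{1,n}-\phi)=\sup_E(u_n-f_n),$$
and the outer terms differ by $o(1)$. Hence $\zeta_n\to\zeta_0$, and $x_n$ attains $U_{1,n}(\zeta_n)$ up to $o(1)$. It follows that $x_n$ attains $U_{1,n}(0)$ up to $O(\varrho)+o(1)$, and that $d_n:=d(x_n,c_n)$ satisfies $ad_n^2\le C$ for large $n$.

Take $p,q$ from (N2) at $(x_n,c_n,\zeta_n)$. For large $n$ the minimizer $\zeta_n$ is interior to $B$. So (N2) with $\xi=0$ forces $aP_jq=-D\phi(\zeta_n)$. The bound on $p+q$ and Lemma 4.1(a) then give
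$$|aP_jp-DU_1(\zeta_0)|\le Kad_n^2+O(\varrho)+o(1),\qquad|DU_1(\zeta_0)|\le Kad_n+O(\varrho)+o(1).\tag{5.4}$$

For $\xi\in\Xi$ with $|\xi|\le r$ and large $n$, the point $\zeta_n+L_1\xi$ lies in $B$. Use it as a competitor in $f_n(\Phi_\xi x_n)$, and apply (N2) with $\eta=L_1\xi$. The terms linear in $\eta$ cancel, and (4.4) yields
$$f_n(\Phi_\xi x_n)\le f_n(x_n)+\langle ap,\xi\rangle+\tfrac12\langle A\xi,\xi\rangle,$$
where
$$A=A_1+\nu(I-P_j)+\big[8\gamma+5Ka(d_n^2+3\varrho)\big]I.$$
Here $|ap|,\|A\|\le Ca$, with $C$ independent of $r$. Choosing $r\le1/(Ca)$ at the outset, we get $(ap,A)\in J_rf_n(x_n)$.

By (N1) and (N3), $G_\theta(x_n,\Phi_\zeta c_n)\le G_\theta(x_n,c_n)+O(\varrho)$ for $\zeta\in B$. The subsolution inequality, (F3), (F1) and (5.4) therefore give
$$\frac{(u_n-h^\dagger)(x_n)}\lambda\le G_\theta(x_n,c_n)+F(x_n,DU_1(\zeta_0),A_1)+t_j(Ca)+C(\gamma+ad_n^2)+O(\varrho)+o(1).$$
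The same argument for $-v_n$ gives points $y_n$, with $d_n'=d(y_n,c_n)$, such that
$$\frac{(h^\ddagger-v_n)(y_n)}\lambda\le G_{-\theta}(y_n,c_n)-F(y_n,-DU_2(\zeta_0),-A_2)+t_j(Ca)+C(\gamma+ad_n'^2)+O(\varrho)+o(1).$$

Add the two inequalities and put $\delta_n=a(d_n^2+d_n'^2)$. Replacing $-DU_2(\zeta_0)$ by $DU_1(\zeta_0)$ costs at most $2K\gamma$. By (4.3), condition (F2) then applies to $A_1$ and $-A_2$. By (5.4), the argument of $\omega$ is at most $C(\delta_n+\sqrt{\delta_n})+O(\varrho)+o(1)$.

Now let $\varrho=\varrho_n\to0$ sufficiently slowly. We obtain $x_n,y_n\in\mathcal D(\mathcal E)$ that attain $w_n(c_n)$ up to $o(1)$ and satisfy
$$\begin{aligned}\frac{(u_n-h^\dagger)(x_n)-(v_n-h^\ddagger)(y_n)}\lambda\le{}&a\big[2\mathcal E(c_n)-\mathcal E(x_n)-\mathcal E(y_n)\big]+\tfrac{\theta a^2}2(d_n^2-d_n'^2)\\&+\omega_1(\delta_n)+2t_j(Ca)+C\gamma+o(1).\end{aligned}\tag{5.5}$$
The modulus $\omega_1$ does not depend on $a,j,\varepsilon$. Since $w_n^{a/2}(c_n)\ge w_n(c_n)+\delta_n/4-o(1)$, (5.3) also gives
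$$\limsup_n\delta_n\le4\big(M(a/2)-M(a)+\gamma_\varepsilon\big).\tag{5.6}$$

**Step 4: Moving the centre along the gradient flow.** Fix $t>0$ with $4C_0\hat t\le1$ and $4a\hat t\le\varepsilon$. Put $\Delta_n=\mathcal E(c_n)-\mathcal E(S_tc_n)\ge0$. Applying (3.1) to $c_n$, with $\rho=x_n$ and with $\rho=y_n$, gives
$$w_n(S_tc_n)-w_n(c_n)\ge a\hat t\,\big[2\mathcal E(c_n)-\mathcal E(x_n)-\mathcal E(y_n)\big]-2a\hat t\Delta_n+\tfrac\kappa2\hat t\delta_n-o(1).$$
By (5.2) and (4.2), the left side is at most $C\hat t\,\varepsilon\mathcal L(c_n)-\frac\varepsilon2\Delta_n+o(1)$. Since $2a\hat t\le\varepsilon/2$, the terms with $\Delta_n$ can be discarded. Thus
$$a\big[2\mathcal E(c_n)-\mathcal E(x_n)-\mathcal E(y_n)\big]\le\tfrac{|\kappa|}2\delta_n+C\gamma_\varepsilon+o(1).\tag{5.7}$$

**Step 5: Moving the centre to a midpoint.** The sequences $x_n,y_n$ are bounded, and (5.5) bounds $\mathcal E(x_n)+\mathcal E(y_n)$ from above. Let $z_n$ be the midpoint of a geodesic joining them. By $\kappa$-convexity, $\mathcal L(z_n)$ is bounded, so $\limsup w_n(z_n)\le M(a)$. On the other hand,
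$$w_n(z_n)\ge u_n(x_n)-v_n(y_n)-\tfrac a4(d_n+d_n')^2\ge w_n(c_n)+\tfrac a4(d_n-d_n')^2-o(1).$$
With (5.3), this gives $\limsup a(d_n-d_n')^2\le4\gamma_\varepsilon$. Since $\delta_n\le C$ for large $n$,
$$a^2|d_n^2-d_n'^2|\le Ca\sqrt{\gamma_\varepsilon}+o(1).\tag{5.8}$$

**Step 6: Conclusion.** We have $u_n(x_n)-v_n(y_n)\ge M(a)-\gamma_\varepsilon-o(1)$ and $d^2(x_n,y_n)\le2\delta_n$. Insert (5.6)–(5.8) in (5.5) and use the uniform continuity of $h^\ddagger$. Let $n\to\infty$, then $\varepsilon\to0$, then $j\to\infty$. We find
$$M(a)\le\Theta+\omega_2\big(M(a/2)-M(a)\big)$$
for a modulus $\omega_2$ independent of $a$. As $M$ is bounded and monotone, (5.1) follows. ∎

## 6 Proof of Theorem 3.9

Consistency gives $\|T_\tau0\|_\infty\le C\tau$, so the $u_\tau$ are uniformly bounded for small $\tau$.

**Lemma 6.1.** If $\tau_n\to0$, then $(u_{\tau_n})$ is an asymptotic subsolution and an asymptotic supersolution. The points in the definition can be chosen with $\mathcal L$ bounded.

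*Proof.* All estimates below are uniform over test functions $f$ of weight $a$ and bounded size. Put
$$M_\tau=\sup_{\mathcal D(\mathcal E)}\big(u_\tau-f-a\hat\tau\mathcal E\big),$$
and let $x_\tau$ attain this supremum up to $\tau^2$. We have $f\ge\frac a4d^2(\cdot,o)-C$, and $\mathcal E$ has a quadratic lower bound. So for small $\tau$ the numbers $M_\tau$ are bounded. Moreover, one fixed ball $\mathcal B$ contains $x_\tau$ and all points at which $u_\tau-f$ is within $1$ of its supremum.

The energy term in $M_\tau$ matches the left side of (3.1). With $a'=a(1-\kappa\hat\tau)$ we get, for all $y\in E$ and $(\rho,s)\in\Gamma$,
$$u_\tau(S_\tau y)\le M_\tau+s+a\hat\tau\mathcal E(\rho)+\tfrac{a'}2d^2(y,\rho).$$
If $\theta>0$, the triangle inequality gives
$$\sup_y\Big\{\frac{a'}2d^2(y,\rho)-\frac{d^2(x,y)}{2\theta\tau}\Big\}\le\frac{a'}{2(1-a'\theta\tau)}d^2(x,\rho).\tag{6.1}$$
Hence $w=Q_\tau(u_\tau\circ S_\tau)$ satisfies $w\le M_\tau+f+\tau\Lambda+O(\tau^2)$ on bounded sets, where
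$$\Lambda(x)=\sup_\Gamma\big\{a\mathcal E(\rho)+\tfrac12(\theta a^2-\kappa a)d^2(x,\rho)\big\}.$$
The function $\Lambda$ is Lipschitz on bounded sets, and $\Lambda-a\mathcal E=\sup_\Gamma G_\theta$.

Let $x\in\mathcal B$ and $(p,A)\in J_rf(x)$. For $r'\le r$ and $|\xi|\le r'$,
$$w(\Phi_\xi x)\le M_\tau+f(x)+\tau\Lambda(x)+C\tau(r'+\tau)+\langle p,\xi\rangle+\tfrac12\langle A\xi,\xi\rangle.$$
Apply consistency with a small parameter $r'$, let $\tau\to0$, and then let $r'\to0$. Together with (3.4) this gives, uniformly in $x,p,A$,
$$u_\tau(x)+\frac{\tau\,(u_\tau-h)(x)}{\lambda-\tau}=T_\tau w(x)\le M_\tau+f(x)+\tau\big[\Lambda(x)+F(x,p,A)\big]+o(\tau).\tag{6.2}$$

First take $r=r_0$ from Lemma 4.1(b). Then (6.2) shows that $\sup(u_\tau-f)\le M_\tau+C\tau$. At $x=x_\tau$ it shows that $\mathcal E(x_\tau)\le C$. So $\mathcal L(x_\tau)$ is bounded, and $x_\tau$ maximizes $u_\tau-f$ up to $O(\tau)$.

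For arbitrary $r$, evaluate (6.2) at $x_\tau$, divide by $\tau$, and minimize over $(p,A)$. This gives $(u_\tau-h)(x_\tau)\le\lambda g_r^\dagger(x_\tau)+o(1)$.

For supersolutions, apply the same argument to $-u_\tau$. The only change is that (6.1) becomes
$$\inf_y\Big\{\frac{a'}2d^2(y,\rho)+\frac{d^2(x,y)}{2\theta\tau}\Big\}\le\frac{a'}{2(1+a'\theta\tau)}d^2(x,\rho),$$
which follows by choosing $y$ on a geodesic from $x$ to $\rho$. ∎

*Proof of Theorem 3.9.* Apply Proposition 4.3 to $(u_{\tau_n})$ and $(u_{\tau_n'})$ for arbitrary $\tau_n,\tau_n'\to0$. It shows that $u_\tau$ is Cauchy pointwise on $E$ and uniformly on sublevel sets of $\mathcal L$. It also shows that the limit $u$ is uniformly continuous.

Given $f$ and $r$, take $x_\tau$ from Lemma 6.1. Since $\mathcal L(x_\tau)$ is bounded, $(u_\tau-u)(x_\tau)\to0$. Pointwise convergence gives $\liminf\sup(u_\tau-f)\ge\sup(u-f)$. Hence the points $x_\tau$ satisfy (3.2) for $u$. The supersolution property is symmetric, and uniqueness follows from Theorem 3.8. ∎

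## 7 Proof of Theorem 3.10

We work on a bounded time interval. Constants do not depend on the control or on the step sizes.

**Step 1: One step of the noise.** Condition on the past at a grid time, so that $x,y\in E$ and $\zeta\in\Xi$ are deterministic. Let $\xi$ and $\eta$ be the next increments in (3.6), with coefficients frozen at $x$ and at $y$. We allow the coefficients of $\eta$ to be perturbed uniformly by at most $\epsilon$.

Then $|\mathbb E\xi|\le C\tau$, and the moments of order $k$ of both increments are $O(\tau^{k/2})$. Also,
$$|\mathbb E(\xi-\eta)|\le C\tau(d(x,y)+\epsilon),\qquad\mathbb E|\xi-\eta|^2\le C\tau(d(x,y)+\epsilon)^2.$$
Write the linear part of (N2) as $\langle p+q,\xi\rangle+\langle q,\eta-\xi\rangle$. With Lemma 4.1(a), this gives
$$\mathbb E\,d^2(\Phi_\xi x,\Phi_{\zeta+\eta}y)\le d^2(x,\Phi_\zeta y)+C\tau\big(d^2(x,y)+|\zeta|+|\zeta|^2+\sqrt\tau+\epsilon^2\big).\tag{7.1}$$

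Take $\zeta=0$, and use the Lipschitz bound for $S_\tau$ and Gronwall's lemma. Two chains with the same step, started at $x$ and $x'$, then have mean square distance at most $C(d^2(x,x')+\epsilon^2+\sqrt\tau)$. Moreover $(P_jb,P_j\sigma)\to(b,\sigma)$ uniformly. So it suffices to prove the Cauchy property when $x\in\mathcal D(\mathcal E)$ and the coefficients take values in some $\Xi_j$.

In that case (4.1) and (4.2) give the first of the following bounds, and (N3) gives the second:
$$\mathbb E\mathcal L(X_t^\tau)\le C,\qquad\mathbb E\mathcal E(X^\tau_{(i+1)\tau})\le\mathbb E\mathcal E(X^\tau_{i\tau})+C\tau.\tag{7.2}$$

**Step 2: Two step sizes.** Let $\bar\tau=n\tau$, and consider one step of the coarse chain, from $z$ to $z'$. Let $x_0,\dots,x_n$ be the fine chain during that step. Let $\zeta_i$ be the part of the coarse increment accumulated after $i$ fine steps. Put $c_i=\Phi_{\zeta_i}z$, so that $z'=S_{\bar\tau}c_n$.

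We have $\mathbb E|\zeta_i|^2\le C\bar\tau$. By (N3) and (7.2),
$$\mathbb E\big[\mathcal E(c_i)-\mathcal E(x_i)\big]\le\mathbb E\big[\mathcal E(z)-\mathcal E(x_n)\big]+C\bar\tau.$$
Put $D_i=\mathbb E\,d^2(x_i,c_i)$. Apply (7.1), and then (3.1) with $\rho=c_{i+1}$:
$$D_{i+1}\le(1+C\tau)D_i+C\tau\sqrt{\bar\tau}+2\tau\,\mathbb E\big[\mathcal E(z)-\mathcal E(x_n)\big].\tag{7.3}$$
Iterate this, and apply (3.1) to $z'=S_{\bar\tau}c_n$ with $\rho=x_n$. All expected energies are bounded, so the terms containing $\mathcal E(x_n)$ cancel up to $O(\bar\tau^2)$. We obtain
$$\mathbb E\,d^2(x_n,z')+2\bar\tau\,\mathbb E\mathcal E(z')\le(1+C\bar\tau)\big[\mathbb E\,d^2(x_0,z)+2\bar\tau\,\mathbb E\mathcal E(z)\big]+C\bar\tau^{3/2}.$$
Gronwall's lemma gives $\mathbb E\,d^2(X_t^\tau,X_t^{\bar\tau})\le C\sqrt{\bar\tau}$ at coarse grid times, and (7.3) extends this to all times. By completeness, the chains converge to a process $X$, which has a progressive version.

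**Step 3: The value function.** Let $\theta=0$. By Lemma A.1,
$$T_\tau w(x)=\sup_\alpha\mathbb E\Big[\int_0^\tau\ell(x,\alpha_t)\,dt+w(\Phi_{\xi_0}x)\Big]\tag{7.4}$$
is a noise step. For $w\in BUC(E)$, (N1) makes the expectation uniformly continuous in $x$, uniformly in $\alpha$. Hence $u_\tau\in BUC(E)$, and
$$u_\tau(x)=\sup_\alpha\mathbb E\sum_{i\ge0}\big(1-\tfrac\tau\lambda\big)^i\Big[\tfrac\tau\lambda h(X^\tau_{i\tau})+\big(1-\tfrac\tau\lambda\big)\int_{i\tau}^{(i+1)\tau}\ell(X^\tau_{i\tau},\alpha_t)\,dt\Big].$$
The inequality $\ge$ follows by conditioning on the past and iterating (3.4). For $\le$, choose a nearly optimal one-step control on each cell of a fine countable Borel partition of $E$, and concatenate these controls.

Let $\tau\to0$. The left side tends to $u(x)$ by Theorem 3.9. The right side tends to the stated value, because the chains converge uniformly in the control. ∎

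## Appendix A. Noise steps

**Lemma A.1.** Formulas (3.5) and (7.4) define noise steps. For every $F$ satisfying (F1), so does
$$T_\tau w(x)=\inf_{|p|,\|A\|\le R}\ \sup_{|\xi|\le1/R}\Big\{w(\Phi_\xi x)-\langle p,\xi\rangle-\tfrac12\langle A\xi,\xi\rangle+\tau F(x,p,A)\Big\},\qquad R=\tau^{-1/4}.$$

*Proof.* Only consistency needs proof. Inequality (3.3) extends to all $\xi$ once $C_r|\xi|^4$ is added on the right. In (3.5) and (7.4) we have $\mathbb E|\xi|^4=O(\tau^2)$. The optimized expectation of the quadratic polynomial, with the running reward, is $s+\tau F(x,p,A)+O(\tau^{3/2})$. This proves the first assertion.

For the last formula, the upper bound follows by inserting the given $(p,A)$. For the lower bound, suppose (3.3) holds with the minus sign and with $(s,p_0,A_0)$. Given a competitor $(p,A)$, put $\delta=|p_0-p|$ and $\delta'=\|(A_0-A)^+\|$. For small $\tau$,
$$\sup_{|\xi|\le1/R}\Big\{\langle p_0-p,\xi\rangle+\tfrac12\langle(A_0-A)\xi,\xi\rangle\Big\}\ge\max\Big\{\frac{\delta'}{2R^2},\frac{\delta^2}{4R^2}\Big\}.$$
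The first bound follows by averaging over $\pm\xi$, and the second by taking $\xi=(p_0-p)/(2R^2)$. By (F1), $F(x,p,A)\ge F(x,p_0,A_0)-K(\delta+\delta')$. Minimizing over $\delta,\delta'\geq0$ gives
$$T_\tau w(x)\ge s+\tau F(x,p_0,A_0)-2K^2\tau^{3/2}.\qquad∎$$

## Appendix B. Proof of Corollary 3.11

Assumption 3.1 holds by [AGS08, Theorems 11.2.1 and 11.2.8]. Let $\pi(\zeta)=\chi(|\zeta|^2)\zeta$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. Choose its support so small that every field $\pi(\zeta)$ is $\frac12$-Lipschitz. Define $\Phi_\zeta\mu=(\mathrm{id}+\pi(\zeta))_\#\mu$. Pushing forward an optimal coupling gives (N1).

**Condition (N2).** Let $D=W_2(\mu,\mu')$ and $s_0=1\wedge|\zeta|$. Choose $Y\sim\mu$ and $Y'\sim\mu'$ such that $(Y,Y'+\pi(\zeta)(Y'))$ is an optimal coupling. Put $R=Y-Y'-\pi(\zeta)(Y')$. Then $\|R\|_2$ and $\|Y-Y'\|_2$ are at most $C(D+s_0)$.

Define
$$\langle p,\xi\rangle=\mathbb E[R\cdot\xi(Y)],\qquad\langle q,\eta\rangle=-\mathbb E\big[R\cdot(D\pi(\zeta)\eta)(Y')\big].$$
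Since $\|D\pi(\zeta)-I\|\le Cs_0$, we get $|p+q|\le C(D+s_0)^2$.

With $\xi'=\pi(\xi)$ and $\eta'=\pi(\zeta+\eta)-\pi(\zeta)$,
$$W_2^2(\Phi_\xi\mu,\Phi_{\zeta+\eta}\mu')\le\|R+\xi'(Y)-\eta'(Y')\|_2^2.$$
Put $s=1\wedge(|\zeta|+|\xi|+|\eta|)$. The map $\pi$ has bounded derivatives and is the identity near $0$. Therefore
$$|\xi'-\xi|+|\eta'-D\pi(\zeta)\eta|\le Cs(|\xi|^2+|\eta|^2),$$
$$\|\xi'(Y)-\eta'(Y')\|_2\le C|\xi-\eta|+C(D+s)(|\xi|+|\eta|).$$
Expanding the square gives (N2).

**Condition (N3).** The Jacobian $J=\det(I+\nabla\pi(\zeta))$ is bounded above and away from zero, and $J=1+\operatorname{div}\zeta+O(|\zeta|^2)$. The internal energy of $\Phi_\zeta\mu$ is $\frac1{m-1}\int\rho^mJ^{1-m}$, or $\int\rho\log(\rho/J)$ if $m=1$. Since $\int\rho^m\le C\mathcal L(\mu)$, Taylor's formula gives
$$\mathcal E(\Phi_\zeta\mu)\le\mathcal E(\mu)-\int\rho^m\operatorname{div}\zeta+\int\nabla V\cdot\zeta\,d\mu+C\mathcal L(\mu)|\zeta|^2.$$
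So (N3), and with it (4.1), holds on all of $\Xi$ with one constant.

**The equation (1.2).** Fix $\psi\in C_c^\infty(\mathbb R^N)$. A noise increment changes $\int\psi\,d\mu$ by
$$\int\big(\xi\cdot\nabla\psi+\tfrac12\nabla^2\psi[\xi,\xi]\big)d\mu+O(|\xi|^3).$$
Sum over the steps. The cubic terms contribute $O(\sqrt\tau)$ in mean. The quadratic terms differ from $\frac12\sum_k\iint\nabla^2\psi[\sigma_k,\sigma_k]\,dX_t^\tau\,dt$ by $O(\sqrt\tau)$ in $L^2$. All integrands are Lipschitz in the measure, so the sum converges to the terms of (1.2) that contain $b$ and $\sigma$.

The flow steps contribute $\int\Psi(\tilde X^\tau_t)\,dt$, where $\tilde X_t^\tau=S_{t-i\tau}\Phi_{\xi_i}X^\tau_{i\tau}$ on the $i$-th step and
$$\Psi(\mu)=\int\rho^m\Delta\psi-\int\nabla V\cdot\nabla\psi\,d\mu.$$
Along the flow, both the squared speed and the energy dissipation equal the lower semicontinuous functional $\mathcal I(\mu)=\int|\nabla\rho^m/\rho+\nabla V|^2d\mu$ [AGS08, Theorems 10.4.13 and 11.2.8]. Summing (4.1) and (4.2) gives
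$$\mathbb E\int_0^T(\mathcal I+\mathcal L)(\tilde X_t^\tau)\,dt\le C.$$
In particular, $\tilde X^\tau\to X$ in $L^2(dt\otimes d\mathbb P)$.

On each set $\{\mathcal I+\mathcal L\le R\}$, the functions $\rho^m$ are bounded in $W^{1,1}$, hence precompact in $L^1_{\rm loc}$. So $\Psi$ is $W_2$-continuous on these closed sets. Since $|\Psi|\le C\sqrt{\mathcal I}$, Vitali's theorem gives $\Psi(\tilde X^\tau)\to\Psi(X)$ in $L^1(dt\otimes d\mathbb P)$. This proves (1.2). ∎

**Remark B.1.** The subspaces $\Xi_j$ matter when the noise is rough. Take $E=\Xi=L^2(\mathcal O)$ for a bounded domain $\mathcal O$, and $\mathcal E(x)=\frac1p\int|\nabla x|^p$ on $W_0^{1,p}$ with $p\ge2$. Let $\Phi_\zeta x=x+\pi(\zeta)$. The computation above, with deterministic $Y,Y'$, gives (N1) and (N2). Taylor's formula gives (N3) whenever $\Xi_j\subset W_0^{1,p}$. So the theorems also cover the $p$-Laplace flow with $L^2$-valued noise as in Example 3.4.

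## References

[AF14] L. Ambrosio, J. Feng. On a class of first order Hamilton–Jacobi equations in metric spaces. *J. Differential Equations* 256 (2014).

[AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[BEHZ26] E. Bayraktar, I. Ekren, X. He, X. Zhang. A comparison principle for Wasserstein PDEs with state- and law-dependent common noise. arXiv:2606.04377.

[BEZ23] E. Bayraktar, I. Ekren, X. Zhang. Comparison of viscosity solutions for a class of second order PDEs on the Wasserstein space. arXiv:2309.05040.

[BS91] G. Barles, P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4 (1991).

[CIL92] M. G. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27 (1992).

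[CKT21] G. Conforti, R. C. Kraaij, D. Tonon. Hamilton–Jacobi equations for controlled gradient flows: the comparison principle. arXiv:2111.13258.

[CKT23] G. Conforti, R. C. Kraaij, D. Tonon. Hamilton–Jacobi equations for controlled gradient flows: cylindrical test functions. arXiv preprint, February 2023.

[CKTT24] G. Conforti, R. C. Kraaij, L. Tamanini, D. Tonon. Hamilton–Jacobi equations for Wasserstein controlled gradient flows: existence of viscosity solutions. arXiv:2401.02240.

[CL94] M. G. Crandall, P.-L. Lions. Hamilton–Jacobi equations in infinite dimensions VI: nonlinear $A$ and Tataru's method refined. In *Evolution Equations, Control Theory, and Biomathematics*, Dekker, 1994.

[CTQ23] H. Cheung, H. M. Tai, J. Qiu. Viscosity solutions of a class of second order Hamilton–Jacobi–Bellman equations in the Wasserstein space. arXiv:2312.10322.

[DJS23] S. Daudin, J. Jackson, B. Seeger. Well-posedness of Hamilton–Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise. arXiv:2312.02324.

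[DS08] S. Daneri, G. Savaré. Eulerian calculus for the displacement convexity in the Wasserstein distance. *SIAM J. Math. Anal.* 40 (2008).

[FK06] J. Feng, T. G. Kurtz. *Large Deviations for Stochastic Processes*. AMS, 2006.

[GS15] W. Gangbo, A. Święch. Metric viscosity solutions of Hamilton–Jacobi equations depending on local slopes. *Calc. Var. PDE* 54 (2015).

[Is93] H. Ishii. Viscosity solutions of nonlinear second-order partial differential equations in Hilbert spaces. *Comm. PDE* 18 (1993).

[KS95] M. Kocan, A. Święch. Second order unbounded parabolic equations in separated form. *Studia Math.* 115 (1995).

[KS10] R. V. Kohn, S. Serfaty. A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations. *Comm. Pure Appl. Math.* 63 (2010).

[Li89] P.-L. Lions. Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions III. *J. Funct. Anal.* 86 (1989).

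[MS20] M. Muratori, G. Savaré. Gradient flows and evolution variational inequalities in metric spaces I: structural properties. *J. Funct. Anal.* 278 (2020).

[Sw94] A. Święch. "Unbounded" second order partial differential equations in infinite dimensional Hilbert spaces. *Comm. PDE* 19 (1994).

[Ta92] D. Tataru. Viscosity solutions of Hamilton–Jacobi equations with unbounded nonlinear terms. *J. Math. Anal. Appl.* 163 (1992).

[TZ26] S. Tang, J. Zhou. Optimal control of unbounded stochastic evolution systems in Hilbert spaces. arXiv:2602.07793.
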